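\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem*{problem}{Problem}
\newenvironment{sketch}[1]{\par\medskip\noindent\emph{Proof sketch} (#1).}{\hfill$\lozenge$\par\medskip}

\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\W{\mathcal{W}}
\newcommand\F{\mathcal{F}}
\newcommand\Prog{\mathcal{P}}
\newcommand\NP{\ensuremath{\mathcal{NP}}}
\newcommand\eps{\varepsilon}
\newcommand\arank{\operatorname{arank}}
\newcommand\dist{\operatorname{dist}}
\newcommand\AR{\texttt{AR}}
\newcommand\FIT{\texttt{FIT}}

\title{The Complexity of Optimal Approximate Compression\\ for Hyperbolic Tangent Networks}
\author{Claude}
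\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how hard it is to compress a neural network to the fewest hidden units that achieve a given accuracy. The setting is single-hidden-layer hyperbolic tangent networks with one input and bounded weights. Let $N$ be the instance size, counting the weight bound and the inverse error tolerance. We give an algorithm that attains the optimal number of units in time $2^{O(\log^3N)}$. Thus the problem is unlikely to be \NP-hard, although its parameter-space proxy, the proximate rank, is. Our main result is that the exponent $3$ is optimal. The problem can simulate any nondeterministic polynomial-time computation that uses $O(\log^3n/(\log\log n)^6)$ bits of memory. Under the exponential time hypothesis, its complexity is therefore $2^{(\log N)^{3\pm o(1)}}$. The same two bounds hold for training such a network to global optimality.
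\end{abstract}

\section{Introduction}

How few hidden units suffice to reproduce a given network to a given accuracy? Pruning and distillation are heuristics for this question. For single-hidden-layer hyperbolic tangent networks, \citet{FR} answered it efficiently when no error is allowed. For positive error, that paper introduced a proxy, the \emph{proximate rank}, which asks how far the network can be losslessly compressed after a small perturbation of its parameter. Bounding the proximate rank is \NP-complete.

The proxy is one-sided, because distant parameters can implement similar functions. It leaves open the complexity of approximate compression itself, where error is measured between functions. In this paper, we settle this complexity for the same architecture, with bounded weights, up to $\log\log$ factors in the exponent.
\begin{enumerate}
\item In Section~\ref{sec:algo}, we define the \emph{approximate rank} of a parameter. We give an algorithm that compresses a network to this many units, or trains a network of a given width to global optimality, in time $2^{O(\log^3N)}$.
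\item In Section~\ref{sec:rigid}, we construct a multi-scale network that is \emph{rigid}: a competitor with no more units and a similar derivative must copy it unit by unit.
\item In Section~\ref{sec:complexity}, we use small perturbations of this network as a memory of $(\log N)^{3-o(1)}$ bits. It follows that, under the exponential time hypothesis, neither problem can be solved in time $2^{(\log N)^{3-\gamma}}$ for any $\gamma>0$.
\end{enumerate}
The three logarithms have separate origins. Cut the input interval at a point. The units on one side influence the other side at $O(\log N)$ length scales, through $O(\log N)$ coefficients per scale, each with $O(\log N)$ significant bits. The algorithm follows quickly from this count. Most of our work goes into showing that nearly all of these bits can be used at once, even against a compressor that is free to place its units anywhere.

\section{Related work}

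\paragraph{Compression.}
\citet{Sussmann} characterised the losslessly compressible tanh networks, and \citet{FR} built on this to study rank and proximate rank. General upper bounds on the size of an approximating network go back to \citet{Barron}; see \citet{WWZ} for deep networks. These bounds do not find the optimum for a given network. \citet{Lee} shows that minimising the number of units is \NP-hard for ReLU networks with two hidden layers. In our setting, we know of no earlier method that attains the optimal number $r$ of units in time subexponential in $r$, and no earlier superpolynomial lower bound.

\paragraph{Training in fixed dimension.}
Training sigmoidal networks is hard when the input dimension grows \citep{Jones,Sima}. \citet{Arora} asked whether shallow ReLU networks can be trained in polynomial time in fixed dimension. \citet{FH} proved \NP-hardness with two inputs for ReLU and threshold units, leaving open both smooth activations and additive approximation. Our lower bound covers a smooth activation and additive approximation, and needs only one input.

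\paragraph{Univariate mixtures.}
Fitting a mixture of $k$ univariate Gaussians is a related problem. \citet{LS} return $k$ components in time exponential in $k$. \citet{LLM} combine local Taylor expansions with dynamic programming to run in polynomial time, at the price of polylogarithmically many times more components.

\paragraph{Techniques.}
Our algorithm combines known ideas: far-field expansions \citep{GR}, the metric entropy of analytic functions \citep{KT}, and dynamic programming across low-rank cuts \citep{CG}. Centres and widths of units naturally form a hyperbolic plane, and \citet{KB} found that hyperbolic geometry makes some hard planar problems quasi-polynomial. Our lower bound uses the annihilating polynomials of \citet{Prony} and a counting argument in the spirit of coherence bounds for sparse recovery \citep{DE}. The time- and space-bounded classes we reduce from are studied by \citet{Allender}.

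\section{Preliminaries}

\paragraph{Architecture.}
We use the notation of \citet{FR}. A parameter $w=(a_1,b_1,c_1,\ldots,a_h,b_h,c_h,d)\in\W_h=\R^{3h+1}$ implements
\[
f_w(x)=d+\sum_{i=1}^h a_i\tanh(b_ix+c_i).
\]
Each summand is a \emph{unit}, with \emph{outgoing weight} $a_i$. For an integer $A\ge2$, let $\W_h^A$ be the set of parameters with all entries in $[-A,A]$. We write $\|f\|=\sup_{x\in[0,1]}|f(x)|$ for functions and $|\cdot|$ for the maximum norm of vectors.

\paragraph{Computational complexity theory.}
Our problems come with a weight bound $A$, a number of units $r$ and a tolerance $\delta\in(0,1]$. We write $A$, $r$ and $\lceil1/\delta\rceil$ in unary and all other data as binary rationals. The \emph{size} $N$ is the total length. A \emph{promise problem} has disjoint sets of affirmative and negative instances, which a solution must distinguish and a reduction must respect. The \emph{exponential time hypothesis} (ETH) states that, for some $c>0$, $3$-SAT on $\nu$ variables cannot be solved in time $O(2^{c\nu})$ \citep{IP}.

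\section{Optimal approximate compression and approximate rank}\label{sec:algo}

Given $w\in\W_h^A$ and $\eps\ge0$, the \emph{approximate rank} of $w$ is
\[
\arank_\eps(w)=\min\{\,r:\ \|f_{w'}-f_w\|\le\eps\text{ for some }w'\in\W_r^A\,\}.
\]
We first solve a training problem. Given data $(x_j,y_j)\in[0,1]\times\mathbb{Q}$, the \emph{error} of predictions $\hat y_j$ is either the maximum or the root mean square of $|\hat y_j-y_j|$. The algorithm works for both.

The \emph{location} of a unit $a\tanh(bx+c)$ is the point of $[0,1]$ nearest to $-c/b$, or $0$ if $b=0$. Seen from one side of a cut, the units located on the other side have a short summary.

\begin{lemma}\label{lem:net}
For rational $p\in[0,1]$ and $\eta\in(0,1)$, there is an explicit set $\mathcal R(p)\ni0$ of rational piecewise polynomials, with
\[
\log|\mathcal R(p)|=O\big(\log A\cdot\log^2((r+1)A/\eta)\big),
\]
that has the following property. Every sum of at most $r$ units with weights in $[-A,A]$ and locations in $[0,p]$ is within $\eta$ of a member of $\mathcal R(p)$ on $[p,1]$. There is a corresponding set $\mathcal L(p)$ with $[0,p]$ and $[p,1]$ exchanged.
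\end{lemma}

\begin{proof}
The identity $|\tanh(x+iy)|^2=(\sinh^2x+\sin^2y)/(\sinh^2x+\cos^2y)$ gives $|\tanh(x+iy)|\le2$ whenever $|y|\le\max(|x|,\pi/4)$. Put $q_0=p$, $\varrho_k=\frac12\max(q_k-p,1/A)$ and $q_{k+1}=q_k+\varrho_k/2$. These points divide $[p,1]$ into $O(\log A)$ pieces.

Consider one of the units on the complex disc of radius $\varrho_k$ about $q_k\le1$. If $\varrho_k=1/(2A)$ or $b=0$, then $|\mathrm{Im}(bz+c)|\le1/2$. Otherwise $-c/b$ is at distance at least $2\varrho_k$ from $q_k$, so $|\mathrm{Im}(bz+c)|\le|\mathrm{Re}(bz+c)|$. The sum is therefore holomorphic and bounded by $2rA$ on the disc. Its Taylor coefficients in the variable $(x-q_k)/\varrho_k\in[0,1/2]$ are at most $2rA$. Keeping $O(\log((r+1)A/\eta))$ of them, rounded to multiples of $\eta/4$, gives error at most $\eta$. Let $\mathcal R(p)$ contain all such choices of rounded coefficients. The construction of $\mathcal L(p)$ is symmetric.
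\end{proof}

\begin{algorithm}[Global training]\label{algo}
Given data, $A$, $r$ and $\delta$, proceed in three stages.
\begin{enumerate}
\item \emph{List events.} Let $\gamma=1/\lceil8(r+1)A/\delta\rceil$ and $I=\gamma\Z\cap[-A,A]$. List the data points and $r$ copies of every unit with $a,b,c\in I$. Sort these \emph{events} by location, $p_1\le\cdots\le p_T$. Put $p_0=0$ and $\eta=\delta/(16T)$.
\item \emph{Build a layered graph.} Layer $t$ consists of the triples $(k,P,Q)$ with $0\le k\le r$, $P\in\mathcal L(p_t)$ and $Q\in\mathcal R(p_t)$. Require $k=0$ and $Q=0$ in layer $0$, and $P=0$ in layer $T$. An edge from $(k,P,Q)$ in layer $t-1$ to $(\tilde k,\tilde P,\tilde Q)$ in layer $t$ has a label $g_t$. Either $g_t=0$ and $\tilde k=k$, or event $t$ is the unit $g_t$ and $\tilde k=k+1$. Evaluating $g_t$ to accuracy $\eta$, include the edge if
\[
|\tilde Q-Q-g_t|\le3\eta\ \text{ at all }x_j\ge p_t,\qquad
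|P-\tilde P-g_t|\le3\eta\ \text{ at all }x_j\le p_{t-1}.
\]
\item \emph{Find the best path.} Given $d\in I$, a path through all layers predicts $\hat y_j=d+P(x_j)+Q(x_j)$, using its vertex in the layer of event $x_j$. For each $d$, minimise the error by a shortest-path or bottleneck-path computation. Return $d+\sum_tg_t$ for the best $d$ and path.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Algorithm~\ref{algo} correctness]\label{thm:algo}
In time $2^{O(\log^3N)}$, Algorithm~\ref{algo} returns a network in $\W_r^A$ whose error is within $\delta$ of the minimum over $\W_r^A$.
\end{theorem}

\begin{proof}
Rounding a parameter to $I$ changes its function by at most $\gamma(1+r+2rA)\le\delta/2$. Every rounded network labels some path: in layer $t$, let $Q$ summarise its units among events $1,\ldots,t$, and let $P$ summarise the others. Conversely, take any path and any $x_j$. Sum the inequalities for $Q$ up to the layer of $x_j$, and those for $P$ after it. This shows that $\hat y_j$ is within $4\eta T=\delta/4$ of $d+\sum_tg_t(x_j)$. Hence the returned network has error within $\delta/2$ of the best rounded network. Finally $T=N^{O(1)}$, so the graph has size $2^{O(\log^3N)}$ by Lemma~\ref{lem:net}.
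\end{proof}

\begin{corollary}[Optimal approximate compression]\label{cor:compress}
Given $w\in\W_h^A$, $\eps$ and $\delta$, in time $2^{O(\log^3N)}$ one can find $w'\in\W_r^A$ with $r\le\arank_\eps(w)$ and $\|f_{w'}-f_w\|\le\eps+\delta$.
\end{corollary}

\begin{proof}
Sample $f_w$ to accuracy $\delta/10$ on a uniform grid of $[0,1]$ with spacing at most $\delta/(10hA^2)$. For $r=0,\ldots,h$, run Algorithm~\ref{algo} for the maximum error with tolerance $\delta/10$, and evaluate the resulting error to accuracy $\delta/10$. Stop when this value is at most $\eps+\delta/2$, which happens by $r=\arank_\eps(w)$. Since $f_{w'}-f_w$ is $2hA^2$-Lipschitz, $\|f_{w'}-f_w\|\le\eps+\delta$.
\end{proof}

\section{A rigid multi-scale network}\label{sec:rigid}

A reduction must control where a competing network puts its units. We do this with a fixed network whose units are well separated in position or in scale.

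\paragraph{Units.}
From now on, write a nonconstant unit as $v(x)=a\tanh(\beta(x-\mu)/2)$, with \emph{sharpness} $\beta>0$ and \emph{centre} $\mu$. Constant units are absorbed into the output bias. With $\psi(y)=e^y/(1+e^y)^2$, we have $v'(x)=2a\beta\,\psi(\beta(x-\mu))$. A network is \emph{normalised} if all of its outgoing weights satisfy $|a|\le1$. Its other parameters are unrestricted. Since $|\psi(y)|,|\psi'(y)|\le e^{-|y|}$, its units satisfy
\begin{equation}\label{eq:unit}
|v'(x)|\le2\beta e^{-\beta|x-\mu|},\qquad |v''(x)|\le2\beta^2e^{-\beta|x-\mu|}.
\end{equation}

\paragraph{Scales.}
Let $\ell$ be a sufficiently large integer. Asymptotic notation refers to $\ell\to\infty$. Put
\[
m=2^\ell,\qquad K=2^{\ell^3},\qquad s=\lfloor m/\ell^2\rfloor,
\]
and let $L$ be the power of two in $[m\ell^2,2m\ell^2)$. Our instances will have size $e^{O(L)}$. These choices ensure that
\begin{equation}\label{eq:scales}
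m\ell=o(L),\qquad m^m=e^{o(L)},\qquad K^{s+2}=e^{o(L)},\qquad K^m=e^{\omega(L)},\qquad K=L^{\omega(1)}.
\end{equation}
Let $\Delta_i=2^{-L}K^{-i}$ and define nested grids $X_i=\Delta_i\Z\cap(0,1)$. Let $\Lambda$ be a power of two with $8L\le\Lambda=O(L)$. Its value is fixed in Appendix~\ref{apx:chain}.

\paragraph{Anchors.}
The \emph{anchors} are the following units, all with outgoing weight $1/2$.
\begin{itemize}
\item For $1\le i\le s$, let $B_i=16L/\Delta_i$. \emph{Level} $i$ has a \emph{cell} for each integer $0\le t<1/\Delta_i$. Cell $t$ has $m$ anchors. The $j$th has sharpness $(1+j/m^2)B_i$ and centre $(t+\frac12)\Delta_i+j\ell/B_i$.
\item Let $B_{s+1}=2\Lambda/\Delta_{s+1}$. Level $s+1$, the \emph{chain}, has one anchor for each integer $0\le t<1/\Delta_{s+1}$, with sharpness $B_{s+1}$ and centre $(t+\frac12)\Delta_{s+1}$.
\end{itemize}
Centres on level $i$ are at least $\ell/B_i$ apart. Let $f_0$ be the sum of the anchors, and let $r_0=e^{O(L)}$ be their number. For an anchor $u$, put $y_u(x)=\beta_u(x-\mu_u)$.

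The \emph{coordinates} of a unit $v$ relative to $u$ are
\[
\theta=(\theta_0,\theta_1,\theta_2)=\big(2a_v\beta_v/\beta_u-1,\ \beta_v(\mu_u-\mu_v),\ \beta_v/\beta_u-1\big).
\]
Then $v'=\beta_u\Psi_\theta(y_u)$, where
\[
\Psi_\theta(y)=(1+\theta_0)\,\psi\big(\theta_1+(1+\theta_2)y\big).
\]
The linear part of $\Psi_\theta-\psi$ at $\theta=0$ is $\dot\Psi_\theta(y)=\theta_0\psi(y)+\theta_1\psi'(y)+\theta_2\,y\psi'(y)$.

\paragraph{Fields.}
A \emph{field} is a function $F_\alpha=\sum_u\dot\Psi_{\alpha_u}(y_u)$, with one coefficient vector $\alpha_u\in\R^3$ for each anchor. Let $\F_i$ be the space of fields whose coefficients vanish on all levels $\ge i$. Thus $\F_1=\{0\}$, and $\F_{s+2}$ contains every field.

Fields are the first-order perturbations of $f_0'$. Suppose that $|\alpha|\le1$, and that $g$ has output bias zero and one unit with coordinates $\alpha_u/\beta_u$ for each anchor $u$. Taylor's theorem, applied to each unit, gives
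\begin{equation}\label{eq:taylor}
\|g'-f_0'-F_\alpha\|=O(r_0|\alpha|^2),\qquad
\|g-f_0\|+\int_0^1|g'-f_0'|=O(r_0|\alpha|).
\end{equation}

We will test derivatives on the grid $X_{s+2}$. A very sharp unit can defeat one such test. Put $B_*=K/\Delta_{s+2}$, and say that a unit \emph{obscures} $\xi\in X_{s+2}$ if $\beta>B_*$ and $|\mu-\xi|<\Delta_{s+2}/2$.

\begin{theorem}[Rigidity]\label{thm:rigid}
There is an absolute constant $C$ such that the following hold for large $\ell$.
\begin{enumerate}[label=(\roman*)]
\item Let $g$ be a normalised network with at most $r_0$ units. Suppose that $|g'-f_0'|\le\zeta\le1$ at each point of $X_{s+2}$ that no unit of $g$ obscures. Then no point is obscured, and $g$ has exactly one unit for each anchor $u$, with coordinates satisfying $\beta_u|\theta_u|\le C\zeta$.
\item If $i\le s+2$ and $F_\alpha\in\F_i$, then $|\alpha|\le C\max_{\xi\in X_i}|F_\alpha(\xi)|$.
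\end{enumerate}
\end{theorem}

\begin{sketch}{Full proof in Appendix~\ref{apx:rigid}}
We test each anchor with first differences of the derivative. These suppress coarser anchors, and they are taken at grid points lying in the gaps of every finer level. If an anchor has no unit near it, then stray units must account for a constant share of its tests. But one stray unit can supply only a small share, even when summed over all anchors. There are no more stray units than missing anchors, so none is missing. The quantitative bounds then follow by testing the anchor with the largest deviation.
\end{sketch}

\section{Computational complexity of approximate rank}\label{sec:complexity}

We now show that the running time in Section~\ref{sec:algo} is essentially optimal. It is enough to consider two promise problems.

\begin{problem}[\AR]
An instance consists of $A$, $w\in\W_h^A$, $r$, $\eps$ and $\delta$. It is affirmative if $\arank_\eps(w)\le r$ and negative if $\arank_{\eps+\delta}(w)>r$.
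\end{problem}

\begin{problem}[\FIT]
An instance consists of data, $A$, $r$, $\eps$ and $\delta$. It is affirmative if the least root mean square error over $\W_r^A$ is at most $\eps$, and negative if it exceeds $\eps+\delta$.
\end{problem}

Let $\mathcal C$ be the class of languages accepted by nondeterministic Turing machines that, on inputs of length $n$, run simultaneously in polynomial time and work space $O(\log^3n/(\log\log n)^6)$. We first express such computations as constraints on the values of a field.

\begin{theorem}\label{thm:field}
Fix a language in $\mathcal C$. Given a string of length $n$, in polynomial time one can compute $\ell$ with $L=\Theta(\log n)$, a positive integer $H=e^{O(L)}$, and sets $S_\xi\subseteq\Z\cap[-H,H]$ for $\xi\in X_{s+2}$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item If the string is in the language, then some field with $|\alpha|\le H$ has $\dist(F_\alpha(\xi),S_\xi)\le1$ for all $\xi$.
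\item If some field has $\dist(F_\alpha(\xi),S_\xi)\le10$ for all $\xi$, then the string is in the language.
\end{enumerate}
\end{theorem}

\begin{sketch}{Full proof in Appendix~\ref{apx:field}}
The computation runs from left to right along $[0,1]$. Each cell stores $m$ digits of $L$ bits in its coefficients. The anchors of a cell have distinct sharpnesses, so their tails can be separated. A finer computation with constantly many registers can therefore read two adjacent cells and check that one is a valid successor of the other. Repeating this on $s$ levels moves $\Omega(smL)=\Omega(m^3)$ bits of memory into the field. The remaining $O(L)$ bits are carried by the chain, where each step can be checked by a single set $S_\xi$.
\end{sketch}

\begin{theorem}\label{thm:hard}
Every language in $\mathcal C$ reduces in polynomial time to \AR{} and to \FIT.
\end{theorem}

\begin{sketch}{Full proof below}
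Three very close data points forming a kink force the network to spend a unit there. This unit is monotone, so it can fit the kink only if the slope of the rest of the network avoids an interval. Many kinks together confine the slope to any prescribed set. The budget leaves $r_0$ further units, and rigidity turns these into a field.
\end{sketch}

\begin{proof}
\emph{(Construction.)} Take $H$ and the sets $S_\xi$ from Theorem~\ref{thm:field}. Put $\rho=1/(mr_0H^2)$ and $H'=r_0B_*/\rho$. Create a \emph{kink} $(\xi,k)$ for each $\xi\in X_{s+2}$ and each integer $k$ with $|k|\le H'$ and $\dist(k,S_\xi)\ge5$. List the kinks in order of $\xi$. After each kink except the last, insert a \emph{jump} belonging to the same $\xi$. Kinks and jumps are called \emph{gadgets}. Let $r$ be $r_0$ plus the number of gadgets, and put
\[
M=m\max(r,H')=e^{O(L)},\qquad\lambda=M^{-10},\qquad\tau=\lambda^5.
\]
Place the gadgets of $\xi$, in order, at $\xi+\lambda,\xi+2\lambda,\ldots$. Let $f_1$ be $f_0$ plus the unit $\frac12\tanh((x-p)/\tau)$ for each jump position $p$. The data $(x_j,y_j)$ are as follows.
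\begin{itemize}
\item A jump at $p$ has inputs $p\pm\tau$ with labels $f_1(p\pm\tau)$.
\item A kink $(\xi,k)$ at $p$ has inputs $p-\tau$, $p$, $p+\tau$ with labels
\[
f_1(p-\tau)-\rho\tau(k-2),\qquad f_1(p),\qquad f_1(p+\tau)+\rho\tau(k+2).
\]
\end{itemize}
Call a quantity \emph{negligible} if it is $e^{-\omega(L)}$, and hence smaller than any fixed power of $\tau$. We prove two claims.
\begin{enumerate}[label=(\Alph*)]
\item If the string is in the language, there is a normalised network $g$ with $r$ units such that $\|g-f_1\|=o(1)$ and $|g(x)-y_j|\le\tau^4$ whenever $|x-x_j|\le\tau^7$. Its sharpnesses are at most $\tau^{-2}$, its centres lie in $[0,1]$, and its output bias is $o(1)$.
\item Suppose that a normalised network $g$ with at most $r$ units has, for every $j$, a point $x_j'$ with $|x_j'-x_j|\le\tau^7$ and $|g(x_j')-y_j|\le\tau^2$. Then the string is in the language.
\end{enumerate}

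\emph{(Claim A.)} Take $\alpha$ from Theorem~\ref{thm:field}(i). Let $g_0$ have one unit with coordinates $\rho\alpha_u/\beta_u$ for each anchor. By \eqref{eq:taylor}, the number $\sigma_\xi=(g_0'(\xi)-f_0'(\xi))/\rho$ is within $1+o(1)$ of $S_\xi$, and $\|g_0-f_0\|+\int|g_0'-f_0'|=o(1)$. By \eqref{eq:unit}, $g_0'-f_0'$ varies by $O(M^4\lambda)=o(\rho)$ within distance $M\lambda$ of $\xi$.

Consider the increments of the residuals $y_j-g_0(x_j)$ between consecutive inputs. Assign to each kink its two internal increments. Assign to each jump its internal increment and the two adjacent ones. Every increment is assigned exactly once. We fit the increments of each gadget with one unit.

The increments of a kink are $\rho\tau(k\mp2-\sigma_\xi+o(1))$. Since $|k-\sigma_\xi|\ge4-o(1)$, they have the same sign and magnitudes between $\rho\tau$ and $M\rho\tau$. Use a unit of sharpness $\tau^{-2}$ whose outgoing weight is half their sum. Centre it so that $p$ divides its total rise into the two required increments. The centre is then within $O(L\tau^2)$ of $p$, so the unit has negligible variation outside $[p-\tau,p+\tau]$.

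The increments of a jump are close to $\frac12(1-\tanh1)$, $\tanh1$ and $\frac12(1-\tanh1)$. The deviations, summed over all jumps, are at most $\int|g_0'-f_0'|+O(M^2\tau)=o(1)$. Use a unit whose outgoing weight is half the sum of the three increments, with preactivations at $p\pm\tau$ chosen to divide its rise accordingly. These three numbers depend smoothly on the increments. So the unit differs uniformly from $\frac12\tanh((x-p)/\tau)$ by at most a constant times the deviations. It has negligible variation at distance more than $\lambda/2$ from $p$.

Add these units to $g_0$, and choose the output bias to fit the first data point. The resulting $g$ fits all the data up to negligible error. Its output bias and $\|g-f_1\|$ are $o(1)$. It is $r\tau^{-2}$-Lipschitz, which completes Claim A.

\emph{(Claim B.)} Call a unit \emph{local} to the gadget at $p$ if $\beta\ge\lambda^{-2}$ and $|\mu-p|<\lambda/2$. No unit is local to two gadgets. By \eqref{eq:unit}, a unit that is not local to this gadget has $|v'|\le2\lambda^{-2}$ and $|v''|\le2\lambda^{-4}$ on $[p-2\tau,p+2\tau]$. Both derivatives are negligible there if $\beta\ge\lambda^{-2}$.

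Every gadget has a local unit in $g$. At a jump without one, $g$ would change by $O(r\lambda^{-2}\tau)=o(1)$, whereas the labels differ by $\tanh1+o(1)$. At a kink without one, the second difference of $g-f_1$ would be $O(r\lambda^{-4}\tau^2)=o(\rho\tau)$, whereas the labels force it to be $4\rho\tau+O(\tau^2)$. Remove one local unit for each gadget. The remaining network $g_0$ has at most $r_0$ units.

Let $\xi$ be a point that $g_0$ does not obscure, and put $\sigma=(g_0'(\xi)-f_0'(\xi))/\rho$. Within distance $M\lambda$ of $\xi$, each unit of $g_0$ with $\beta>B_*$ has slope at most $2B_*e^{-K/4}$, which is negligible. The other units of $g_0$, together with the anchors, have total slope at most $\frac34r_0B_*$ and total second derivative $O(M^3)$. Hence $|\sigma|\le H'$, and $g_0'-f_0'=\rho(\sigma+o(1))$ throughout this neighbourhood.

Now let $v$ be the unit removed for a kink $(\xi,k)$. The other removed units and the jump units of $f_1$ have negligible slope at this kink. So the two increments of $v$ between the three points $x_j'$ are
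\[
\rho\tau(k-2-\sigma+o(1))\qquad\text{and}\qquad\rho\tau(k+2-\sigma+o(1)).
\]
As $v$ is monotone, they cannot have opposite signs, so $|\sigma-k|\ge1$. The integer nearest to $\sigma$ therefore has no kink at $\xi$. Thus $\dist(\sigma,S_\xi)\le5$.

Apply Theorem~\ref{thm:rigid}(i) to $g_0$ with $\zeta=\rho(H+5)$. No point is obscured, so the last conclusion holds for every $\xi$. Put $\alpha_u=\beta_u\theta_u/\rho$. By \eqref{eq:taylor}, $F_\alpha$ is within $O(r_0\rho H^2)=o(1)$ of $(g_0'-f_0')/\rho$. Theorem~\ref{thm:field}(ii) now gives Claim B.

\emph{(The training instance.)} Round the labels to accuracy $\tau^4$ and put $\eps=\tau^3$. If the string is in the language, Claim A gives error at most $\eps$. There are at most $3r$ data points, so a root mean square error of at most $\eps+\tau^3$ implies the hypothesis of Claim B.

\emph{(The compression instance.)} For an interval $[x_-,x_+]$, define the bump
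\[
\tfrac12\tanh(\tau^{-14}(x-x_-))-\tfrac12\tanh(\tau^{-14}(x-x_+))\in[0,1].
\]
Let $E_j^\pm$ be the bump for the interval of length $\tau^7/2$ centred at $x_j\pm\tau^7/2$. The network to be compressed is
\[
f_2=f_1+\sum_j\Big[\big(y_j-f_1(x_j)+\tfrac12\big)E_j^-+\big(y_j-f_1(x_j)-\tfrac12\big)E_j^+\Big],
\]
with its outgoing weights rounded to rationals at a total cost of $\tau^4$. Put $\eps=\frac12+\tau^3$.

Recall that $y_j-f_1(x_j)=o(1)$. Within distance $\tau^7$ of $x_j$, the value of $f_2$ is, up to $O(\tau^4)$, a convex combination of $f_1(x_j)$ and one of $y_j\pm\frac12$. Elsewhere $f_2=f_1+O(\tau^4)$. So the network of Claim A satisfies $\|g-f_2\|\le\eps$. Conversely, if $\|g-f_2\|\le\eps+\tau^3$, then
\[
g(x_j-\tau^7/2)\ge y_j-\tau^2\qquad\text{and}\qquad g(x_j+\tau^7/2)\le y_j+\tau^2.
\]
The intermediate value theorem supplies the points $x_j'$ required by Claim B.

\emph{(The weight bound.)} In both instances put $A=\tau^{-14}$, and multiply all outputs, labels and $\eps$ by $A$. Then $Af_2$ and $A$ times the network of Claim A have all their parameters in $[-A,A]$. In the other direction, every network in $\W_r^A$ is $A$ times a normalised network. The gap becomes $A\tau^3\ge1$, so we may take $\delta=1$. The instances have size, and take time, $e^{O(L)}=n^{O(1)}$.
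\end{proof}

\begin{corollary}\label{cor:main}
Problems \AR{} and \FIT{} can be solved in time $2^{O(\log^3N)}$. Under ETH, neither can be solved in time $2^{o(\log^3N/(\log\log N)^6)}$, and neither is \NP-hard.
\end{corollary}

\begin{proof}
For \AR, count the units returned by Corollary~\ref{cor:compress}. For \FIT, run Algorithm~\ref{algo} with tolerance $\delta/4$ and evaluate the error of its output. If either problem were \NP-hard, $3$-SAT would be solvable in quasi-polynomial time.

For the lower bound, pad a $3$-SAT formula with $\nu$ variables and no repeated clauses to length $n=2^{\lceil\nu^{1/3}\log^2\nu\rceil}$. Then $\log^3n/(\log\log n)^6=\Theta(\nu)$. A machine can guess an assignment and check it, so the padded language is in $\mathcal C$. Theorem~\ref{thm:hard} gives an equivalent instance of size $N=n^{O(1)}$ in time $2^{o(\nu)}$. The supposed algorithm would solve it in time $2^{o(\nu)}$.
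\end{proof}

\section{Discussion}

For one-input tanh networks, three notions of compressibility now have three different complexities. Rank takes near-linear time, and bounding proximate rank is \NP-complete \citep{FR}. Under ETH, approximate rank lies strictly between them, at $2^{(\log N)^{3\pm o(1)}}$.

\paragraph{Why is approximate rank easier than its proxy?}
Proximate rank compares units by their distance in the flat $(b,c)$-plane, which has room for a large grid and hence for an arbitrary planar circuit. In function space, units interact according to their positions and widths. Only polylogarithmically many bits cross each cut, and the large grid is no longer available.

\paragraph{What does the lower bound mean in practice?}
It is a worst-case result, and our algorithm is not a practical one. The lower bound insists on exactly $r$ units, since a single spare unit could corrupt the simulated computation. It does not exclude fast methods that use slightly more units. The trade-off between extra units and running time remains open.

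\paragraph{Which restrictions matter?}
Both bounds use the restriction on weights, although Claim B needs it only for the outgoing weights. With unbounded weights, nearly cancelling units can have long-range effects, and we do not know the complexity. The algorithm also relies on the ordering of the input line, so it does not extend to several inputs. Finally, we have not tried to remove the factor $(\log\log N)^6$ between the two exponents.

\appendix
\part*{Appendices}

Appendix~\ref{apx:rigid} proves the rigidity theorem. Appendix~\ref{apx:field} encodes computations as constraints on fields.

\section{Proof of the rigidity theorem}\label{apx:rigid}

Let $R$ be a large absolute constant, chosen below. A subscript $R$ marks constants that depend on it, and $o(1)$ terms are taken with $R$ fixed. Let
\[
\Theta=\{\theta:\ |1+\theta_0|\le2R,\ \ |\theta_1|\le R^2,\ \ 1/R\le1+\theta_2\le R\}.
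\]
This set is compact and convex, and contains $0$. A unit with $|a|\le1$ is \emph{near} an anchor if its coordinates lie in $\Theta$. For such a unit, the condition on $\theta_0$ follows from that on $\theta_2$. For large $\ell$, no unit is near two anchors.

The \emph{tests} of an anchor $u$ on level $i$ are the points of $T_u=X_{i+1}\cap[\mu_u,\mu_u+1/B_i]$. For $\xi\in T_u$ and a function $G$, put
\[
D_\xi G=G(\xi)-G(\xi+1/B_i).
\]
Both evaluation points lie in $X_{i+1}$, because $L$, $\Lambda$ and $K$ are powers of two. The sets $T_u$ on one level are disjoint, and $|T_u|\ge1/(B_i\Delta_{i+1})=\Omega(K/L)$.

\begin{lemma}\label{lem:own}
There is $c_R>0$ such that $\max_{\xi\in T_u}|D_\xi[(\Psi_\theta-\psi)(y_u)]|\ge c_R|\theta|$ for every anchor $u$ and every $\theta\in\Theta$. The same holds with $\dot\Psi_\theta$ in place of $\Psi_\theta-\psi$, for every $\theta\in\R^3$.
\end{lemma}

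\begin{proof}
Define $G_\theta\in C[0,1]$ by $G_\theta(y)=(\Psi_\theta-\psi)(y)-(\Psi_\theta-\psi)(y+1)$. If $G_\theta=0$, then the analytic function $\Psi_\theta-\psi$ is periodic and tends to zero, so it vanishes. Comparing the position, height and curvature of the peaks gives $\theta=0$. The derivative of $\theta\mapsto G_\theta$ at $0$ is injective by the same periodicity argument, since $\psi,\psi',y\psi'$ are linearly independent. By compactness, $\|G_\theta\|\ge2c_R|\theta|$ on $\Theta$, and likewise for the linear part.

In the coordinate $y_u$, the tests are $o(1)$-dense in $[0,1]$ and the shift is $1+o(1)$. Both $\Psi_\theta-\psi$ and $\dot\Psi_\theta$ are $O_R(|\theta|)$-Lipschitz. So passing to the actual tests loses only $o(1)|\theta|$.
\end{proof}

Say that a function $\chi(y_u)$ has \emph{size} $M$ at $u$ if $|\chi(y)|,|\chi'(y)|\le Me^{-|y|/(2R)}$ for all $y$. For $\theta\in\Theta$, the function $\Psi_\theta(y_u)$ has size $O_R(1)$. Differentiating along the segment from $0$ to $\theta$ shows that $(\Psi_\theta-\psi)(y_u)$ has size $O_R(|\theta|)$. Also $\dot\Psi_\theta(y_u)$ has size $O(|\theta|)$ for all $\theta$.

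\begin{lemma}\label{lem:cross}
Fix an anchor $u$. For each anchor $\tilde u\ne u$, let $G_{\tilde u}$ have size $\max(1,\beta_{\tilde u}/\beta_u)$ at $\tilde u$. Then $\sum_{\tilde u\ne u}|D_\xi G_{\tilde u}|=o(1)$, uniformly in $u$ and $\xi\in T_u$.
\end{lemma}

\begin{proof}
Let $u$ be on level $i$. On each level the sum is dominated by a geometric series, by the spacing of the centres. The other anchors on level $i$ have $|y_{\tilde u}|\ge\ell-2$ at both evaluation points, so they contribute $o(1)$. A level $i'<i$ contributes $O_R(B_{i'}/B_i)=O_R(K^{i'-i})$, by the mean value theorem. For a level $i'>i$, both evaluation points lie in $X_{i'}$, where every anchor of that level has $|y_{\tilde u}|\ge7L$. The sizes are $e^{o(L)}$ by \eqref{eq:scales}, so these levels contribute $e^{o(L)-7L/(2R)}$ in total.
\end{proof}

For a unit $v$ with $|a|\le1$ and an anchor $u$, the \emph{share} $q(v,u)$ is an average over $\xi\in T_u$. The term for $\xi$ is $1$ if $v$ obscures one of the two evaluation points, and $\min(1,|D_\xi v'|/\beta_u)$ otherwise.

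\begin{lemma}\label{lem:share}
For every such $v$, the sum of $q(v,u)$ over all anchors $u$ that $v$ is not near is $O(R^{-1/2})+o(1)$, with an absolute implied constant.
\end{lemma}

\begin{proof}
Let $v$ have sharpness $\beta$ and centre $\mu$. It obscures at most one point, which affects at most two tests on each level. This contributes $O(sL/K)=o(1)$. We bound the other terms using \eqref{eq:unit}, in three cases.

\emph{Anchors with $\beta_u>R\beta$.} On level $i$, the bound on $v''$ gives
\[
|D_\xi v'|/\beta_u=O\big((\beta/B_i)^2e^{-\beta|\mu_u-\mu|}\big).
\]
The centres are at least $1/B_i$ apart, so the level contributes $O(\beta/B_i)$. Only levels with $B_i>R\beta/2$ occur, so the total is $O(1/R)$.

\emph{Anchors with $\beta_u<\beta/R$.} On level $i$, put $\varrho=\beta/B_i>R$ and $\chi(x)=\min(1,2\varrho e^{-\beta|x-\mu|})$. The term for $\xi$ is at most $\chi(\xi)+\chi(\xi+1/B_i)$. Since $\chi$ is unimodal and the test sets are disjoint, the level contributes at most
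\[
2B_i\Delta_{i+1}\sum_{\xi\in\Delta_{i+1}\Z}\chi(\xi)
\le2B_i\Big(\Delta_{i+1}+\int_\R\chi\Big)
=O\Big(\frac LK\Big)+O\Big(\frac{\log\varrho}{\varrho}\Big).
\]
The values of $\varrho$ on different levels grow geometrically, so the total is $o(1)+O(R^{-1/2})$.

\emph{Anchors with $1/R\le\beta/\beta_u\le R$ and $\beta|\mu_u-\mu|>R^2$.} These lie on one level, and each has $|D_\xi v'|/\beta_u\le4Re^{4R}e^{-\beta|\mu_u-\mu|}$. The numbers $\beta(\mu_u-\mu)$ are at least $1/R$ apart. The total is $O(R^2e^{4R-R^2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
(i): Match each anchor that has a near unit in $g$ with one such unit. Let $U$ be the set of unmatched anchors and $V$ the set of unmatched units. Then $|V|\le|U|$, and no unit is near an anchor of $U$. Matched units have sharpness at most $RB_{s+1}<B_*$, so they obscure nothing.

Let $u\in U$, and let $\xi\in T_u$ have neither evaluation point obscured. As $\psi$ is strictly decreasing on $[0,\infty)$, the anchor $u$ contributes at least $c\beta_u$ to $D_\xi f_0'$, for an absolute constant $c\in(0,1)$. By Lemma~\ref{lem:cross}, the other anchors contribute $o(\beta_u)$ to $D_\xi f_0'$, and the matched units contribute $o(\beta_u)$ to $D_\xi g'$. Also $|D_\xi(g'-f_0')|\le2=o(\beta_u)$. Therefore
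\[
\sum_{v\in V}|D_\xi v'|\ge c\beta_u/2.
\]
If instead an evaluation point is obscured, it is obscured by a unit of $V$. Averaging over $\xi$ gives $\sum_{v\in V}q(v,u)\ge c/2$.

Choose $R$ so that the bound in Lemma~\ref{lem:share} is at most $c/4$ for large $\ell$. Summing over $u\in U$ gives $c|U|/2\le c|V|/4\le c|U|/4$. Hence $U$ and $V$ are empty, and no point is obscured.

Now $g'-f_0'=\sum_u\beta_u(\Psi_{\theta_u}-\psi)(y_u)$. Let $u$ maximise $M=\beta_u|\theta_u|$. Every summand has size $O_R(M)$. By Lemmas~\ref{lem:own} and~\ref{lem:cross}, some test of $u$ gives $2\zeta\ge(c_R-o(1))M$.

(ii): Apply the last paragraph to $F_\alpha$, with $u$ maximising $|\alpha_u|$. If $\alpha\ne0$, this anchor lies on a level less than $i$, so its tests use only points of $X_i$.
\end{proof}

\section{Computing with fields}\label{apx:field}

We prove Theorem~\ref{thm:field}. Two estimates are used throughout.

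\begin{lemma}\label{lem:basic}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $0\le Y=O(L)$. The anchors with $|y_u(x)|\ge Y$ contribute at most $|\alpha|e^{-Y+o(L)}$ to $F_\alpha(x)$. In particular, $\|F_\alpha\|\le|\alpha|e^{o(L)}$.
\item Let $i\le s+1$ and $F_\alpha\in\F_i$, with $|\alpha|=e^{O(L)}$. On any interval of length $m\Delta_i$, the field is within $e^{-L}$ of a polynomial of degree less than $m$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Anchor $u$ contributes at most $|\alpha|(2+|y_u|)e^{-|y_u|}$. On level $i$, the numbers $B_i(x-\mu_u)$ are at least $\ell$ apart, and they agree with $y_u(x)$ up to a factor of at most $1+1/m$. Sum the resulting series over the $s+1$ levels.

(ii): The case $i=1$ is trivial. Otherwise, on the strip $|\mathrm{Im}\,x|\le1/(2B_{i-1})$, all relevant anchors have $|\mathrm{Im}\,y_u|\le1$. There $\psi$ and $\psi'$ are holomorphic and $O(e^{-|\mathrm{Re}\,y|})$, so $|F_\alpha|=e^{O(L)}$ as in (i). By Cauchy's estimate, the Taylor remainder is $e^{O(L)}(32mL/K)^m$. This is $e^{-\omega(L)}$ by \eqref{eq:scales}.
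\end{proof}

\subsection{Programs that read a field}

A \emph{digit} is an integer in $[0,2^L)$. A \emph{register} holds $64$ digits, which we also regard as $64L$ bits or as one signed integer. A \emph{program on $X_i$} has one instruction at each point of $X_i$. It executes them from left to right, starting from arbitrary register contents. Given a field $F$ and a \emph{noise level} $\kappa$, there are two kinds of instruction.
\begin{itemize}
\item An \emph{update} names at most three registers and lists the permitted pairs of old and new contents. The run chooses permitted new contents, and dies if there are none. An update naming no register does nothing.
\item A \emph{read} at $\xi$ overwrites one named register with any integer within $\kappa$ of $F(\xi)$ that fits in it.
\end{itemize}
The program \emph{accepts $F$ with noise $\kappa$} if some run survives to the end. The table of an update has size $e^{O(L)}$. So any test or arithmetic operation on three registers, with real constants approximated to $O(L)$ bits, is a single update. An overflow kills the run.

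We construct programs $\Prog_i$ on $X_i$, for $1\le i\le s+1$, with two properties.
\begin{description}
\item[$(\mathrm Y_i)$] If the string is in the language, then $\Prog_i$ accepts, with noise $i$, some $F_\alpha\in\F_i$ with $|\alpha|\le e^{16L}$.
\item[$(\mathrm N_i)$] If $\Prog_i$ accepts, with noise $m-i$, some $F_\alpha\in\F_i$ with $|\alpha|\le e^{17L}$, then the string is in the language.
\end{description}
It matters that the noise changes only additively. Losing even a factor $m^m$ on each level would make the final instance superpolynomially large.

\paragraph{Reduction step 1: Turn the machine into a program.}
Take the least sufficiently large $\ell$ with $L\ge C_0\log n$, where $C_0$ is a large constant depending on the machine. Then $L=\Theta(\log n)$. Since $m\ge L/(2\ell^2)$, the binary work tape has at most $m^3/8$ cells. Divide it among registers, and keep the state, the head positions and a flag in one control register. As $64L\cdot sm/128\ge m^3/4$, this uses at most $sm/128$ registers.

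The program $\Prog_1$ first initialises its registers. For each time step, it makes one update for each tape register, paired with the control register. If the flag is unset and the work head is in that register, the update performs a transition and sets the flag. The input string is built into the tables. A further update resets the flag after each time step. Halted runs idle, and the last update tests for acceptance. For large $C_0$, there are fewer than $2^L\le|X_1|$ instructions. There are no reads, so $(\mathrm Y_1)$ and $(\mathrm N_1)$ hold.

\subsection{Moving memory into the field}

Fix a level $i\le s$ and an integer $1\le t\le1/\Delta_i$. \emph{Window} $t$ is the interval of length $1/B_i$ starting at $(t-\frac38)\Delta_i$. Its \emph{left cell} is cell $t-1$, and its \emph{right cell} is cell $t$, if this exists. In the window, left anchors have $y_u=2L+o(L)$ and right anchors have $y_u=-14L+o(L)$. All other anchors on level $i$ have $|y_u|\ge18L-o(L)$.

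\begin{lemma}\label{lem:measure}
Let the points $\xi_p=\xi_0+p/(m^3B_i)$, for $0\le p<20m$, lie in a window. Let $F_\alpha\in\F_{i+1}$ have $|\alpha|\le e^{17L}$, and suppose that each $F_\alpha(\xi_p)$ is known to within $m$. Explicit linear combinations of these values, with weights independent of $\alpha$, estimate
\begin{enumerate}[label=(\roman*)]
\item each coefficient of any left anchor, with weights and error at most $e^{4L+o(L)}$; and
\item the sum $\alpha_{u,0}+\alpha_{u,1}$ for any right anchor, with weights and error at most $e^{14L+o(L)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $y>0$ we have $\psi(y)=\sum_{k\ge1}(-1)^{k-1}ke^{-ky}$, so
\begin{equation}\label{eq:harm}
\dot\Psi_\theta(y)=\sum_{k\ge1}(-1)^{k-1}k\,(\theta_0-k\theta_1-k\theta_2y)\,e^{-ky}.
\end{equation}
For $y\le-1$, similarly, $\dot\Psi_\theta(y)=(\theta_0+\theta_1+\theta_2y)e^y+O(|\theta||y|e^{2y})$. Keep the terms $k\le8$ for left anchors and the leading term for right anchors. Everything else on level $i$ contributes at most $e^{17L-18L+o(L)}$. Apply Lemma~\ref{lem:basic}(ii) to the coarser levels. Up to an error of at most $1$, we obtain
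\begin{equation}\label{eq:prony}
F_\alpha(\xi_p)=P(p)+\sum_z(U_z+V_zp)\,z^p,\qquad\deg P<m.
\end{equation}
Here $z$ ranges over the $9m$ numbers $\exp(-k(1+j/m^2)/m^3)$ with $1\le j\le m$ and $k\in\{-1,1,\ldots,8\}$. They lie in $[1/2,2]$ and are at least $m^{-6}$ from each other and from $1$.

Fix $z$, and let
\[
Q(T)=(T-1)^m\prod_{\tilde z\ne z}(T-\tilde z)^2,
\]
which has degree $19m-2$. Substitute the shift $p\mapsto p+1$ for $T$ and apply $Q$ to the right side of \eqref{eq:prony}. The result is
\[
z^p\big[(U_z+V_zp)Q(z)+V_z\,zQ'(z)\big].
\]
Its values at $p=0,1$ determine $V_z$ and then $U_z$. The coefficients of $Q$ are $e^{O(m)}$, and $|Q(z)|\ge m^{-O(m)}$. So $U_z$ and $V_z$ are recovered with weights, and hence errors, at most $m^{O(m)}=e^{o(L)}$.

For a left anchor, the terms $k=1,2$ of \eqref{eq:harm} now give $\alpha_{u,2}$, $\alpha_{u,0}-\alpha_{u,1}$ and $\alpha_{u,0}-2\alpha_{u,1}$. This costs a further factor $m^{O(1)}e^{2y_u(\xi_0)}=e^{4L+o(L)}$. For a right anchor, the leading term gives $\alpha_{u,2}$ and $\alpha_{u,0}+\alpha_{u,1}$, at a cost of $e^{14L+o(L)}$.
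\end{proof}

\paragraph{Reduction step 2: Load digits from anchors.}
A program on $X_{i+1}$ can compute any one of these estimates with two registers. It reads each sample and adds a rounded multiple of it to an accumulator. Rounding adds $O(m)$ to the error. Under the hypotheses of the lemma, all numbers are below $e^{32L}$ and so fit in a register. The sample spacing is a multiple of $\Delta_{i+1}$, and leaves $m^{\omega(1)}$ grid points between samples for updates. One window has room for $4m$ successive estimates, since $80m^2<m^3$.

Let $\Gamma=\lceil e^{15L}\rceil$. An anchor \emph{stores} the digit $z$ if $\alpha_u=(\Gamma z,0,0)$. In that case $|\alpha_u|\le e^{16L}$. There are two ways to load a digit.
\begin{itemize}
\item To load a left anchor, estimate its three coefficients. Die unless the estimate is within $e^{5L}$ of $(\Gamma z,0,0)$ for some digit $z$, and return $z$.
\item To load a right anchor, estimate $\alpha_{u,0}+\alpha_{u,1}$, and return the digit $z$ for which $\Gamma z$ is nearest.
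\end{itemize}
If an anchor stores $z$, both loads return $z$. Conversely, suppose that the left load of $u$ survives and returns $z_u$. Then
\begin{equation}\label{eq:audit}
|\alpha_u-(\Gamma z_u,0,0)|\le2e^{5L},
\end{equation}
so the right load of $u$, in the preceding window, also returned $z_u$.

\paragraph{Reduction step 3: Replace registers by cells.}
We construct $\Prog_{i+1}$ from $\Prog_i$. Declare $m/64$ registers of $\Prog_i$ to be \emph{external}, or all of them if there are fewer. The new program keeps the other registers and has an absolute constant number $k_0$ of fresh scratch registers. Cell $t$ on level $i$ is meant to hold the external registers after the instruction at $t\Delta_i$, one digit for each anchor. Cell $0$ holds their initial contents.

For each $1\le t<1/\Delta_i$, the new program does the following.
\begin{enumerate}
\item In window $t$, for $j=1,\ldots,m$, it loads the $j$th anchors of the left and right cells. If digit $j$ belongs to a register named by the old instruction at $t\Delta_i$, it copies the two digits into scratch registers. Otherwise it dies unless they are equal. The old and the claimed new contents of the named external registers now occupy at most six scratch registers.
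\item During this pass it computes an integer $E_t$ within $3/4$ of $\sum_u\Gamma z_u\psi(y_u(t\Delta_i))$, summed over the two cells. One accumulator with $\ell+4$ fractional bits is enough.
\item At $t\Delta_i$, it executes the old instruction, using the scratch copies of the old contents in place of external registers. If the instruction is a read, it then subtracts $E_t$ from the value read. Finally, it dies unless the scratch copies equal the claimed new contents.
\end{enumerate}
In the last window it only loads the left cell. Thus every anchor on level $i$ undergoes a left load. At all unused grid points the program does nothing.

Consider a surviving run with noise at most $m$ on a field in $\F_{i+1}$ with $|\alpha|\le e^{17L}$. Write the field as $F+G$, where $F\in\F_i$ and $G$ is the part on level $i$. At $t\Delta_i$, the two adjacent cells have $|y_u|\ge8L-o(L)$, and all other cells have $|y_u|\ge24L-o(L)$. By \eqref{eq:audit} and Lemma~\ref{lem:basic}(i),
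\begin{equation}\label{eq:correct}
|E_t-G(t\Delta_i)|\le\tfrac34+e^{5L-8L+o(L)}+e^{17L-24L+o(L)}\le1.
\end{equation}
The digits $z_u$ and the kept registers therefore describe a surviving run of $\Prog_i$ on $F$, with noise larger by at most $1$. So $(\mathrm N_i)$ implies $(\mathrm N_{i+1})$.

Conversely, take the run of $\Prog_i$ given by $(\mathrm Y_i)$. Store its external registers in the cells, with zero in any unused anchors. Every load then returns the stored digit, and \eqref{eq:correct} holds. At a simulated read, return the old value plus $E_t$. This is a surviving run with noise $i+1$, which proves $(\mathrm Y_{i+1})$.

If $\Prog_i$ has $k$ registers, then $\Prog_{i+1}$ has $\max(k-m/64,0)+k_0\le\max(k-m/128,k_0)$ registers. We started with at most $sm/128$, so $\Prog_{s+1}$ has only $k_0$.

\subsection{Removing the last registers}\label{apx:chain}

\paragraph{Reduction step 4: Store the state in the chain.}
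A \emph{state} of $\Prog_{s+1}$ is the contents of all its registers. Number the states $0,\ldots,Z-1$, where $Z=2^{64k_0L}\ge e^{44L}$. We now fix $\Lambda$ to be the least power of two with $e^\Lambda\ge Z^{10}$, and put
\[
H=Z^4\lceil e^\Lambda\rceil,\qquad V=\lceil e^{16.5L}\rceil.
\]
Instruction $t$ is the one at $\xi_t=t\Delta_{s+1}$. The first $m+1$ instructions do nothing, since the first window starts at $\frac58K\Delta_{s+1}$. We change them to require state $0$ before and after each of the first $m$, and to let instruction $m+1$ move to any state. This does not affect acceptance.

Call a triple $(z,\tilde z,k)$ \emph{allowed at $t$} if $k$ is an integer with $|k|\le V$, and instruction $t$ can take state $z$ to state $\tilde z$ when the field has value $k$ and the noise is $s+2$.

Let $\chi$ be the multiple of
\[
\psi(y)-\frac{\psi(1)}{\psi'(1)}\,y\psi'(y)=\psi(y)\Big(1-\frac{y\tanh(y/2)}{\tanh(1/2)}\Big)
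\]
for which $\chi(\Lambda)=1$. It is even and vanishes at $\pm1$. Its coefficient vector and its value $\chi(0)$ have magnitude $e^{\Lambda+o(L)}$. Put $W_t=Z$ for even $t$ and $W_t=Z^2$ for odd $t$. Chain anchor $t$ is meant to contribute $W_tz_t\chi(y_u)$, where $z_t$ is the state after instruction $t$. At $\xi_t$, the two adjacent chain anchors have $y_u=\pm\Lambda$. They then contribute $W_{t-1}z_{t-1}+W_tz_t$, a multiple of $Z$ that determines both states.

\paragraph{Reduction step 5: Define the sets.}
\begin{enumerate}[label=(\alph*)]
\item At $\xi_t$, the set consists of the numbers $W_{t-1}z+W_t\tilde z+k$ for the triples allowed at $t$.
\item At the centre of chain anchor $t$, it consists of the integers within $Z$ of an integer approximation to $W_tz\chi(0)$ (with error at most $1$), for some state $z$. For $t\le m$, only $z=0$ is used. At the two points where this anchor has $y_u=\pm1$, the set is $\Z\cap[-Z,Z]$.
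\item At every other point of $X_{s+2}$, the set is $\Z\cap[-H,H]$.
\end{enumerate}
The points in (a) and (b) belong to $X_{s+2}$, and all the sets lie in $[-H,H]$. The programs and sets are computed in time $e^{O(L)}=n^{O(1)}$.

\paragraph{Correctness of the reduction.}

(i): Suppose the string is in the language. Take the field $F\in\F_{s+1}$ and the run given by $(\mathrm Y_{s+1})$. Then $\|F\|\le e^{16L+o(L)}<V$. Add the intended chain terms. All coefficients are at most $H$, and so are all values of the resulting field, which gives (c). At the points in (b), the other chain anchors contribute at most $Z^3e^{-\Lambda+o(L)}=o(1)$ and $F$ contributes at most $V$, which gives (b). At $\xi_t$, the chain contributes $W_{t-1}z_{t-1}+W_tz_t+o(1)$. If $k$ is the integer nearest to $F(\xi_t)$, then $(z_{t-1},z_t,k)$ is allowed. This gives (a) with error at most $1$.

(ii): Suppose a field is within $10$ of every set. Write it as $F+G$, where $F\in\F_{s+1}$ and $G$ is the chain part.

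\emph{The part $F$ is small compared with the chain's scale.} By Theorem~\ref{thm:rigid}(ii), all coefficients are $O(H)$. Hence $|G(\xi_t)|\le Z^4e^{o(L)}$ by Lemma~\ref{lem:basic}(i). By (a), the same bound holds for $|F(\xi_t)|$. Applying Theorem~\ref{thm:rigid}(ii) to $F$ on $X_{s+1}$, and then Lemma~\ref{lem:basic}(i), gives coefficients at most $Z^5$ and $\|F\|\le Z^5$.

\emph{The chain stores states.} At the three points in (b) for anchor $t$, the other chain anchors contribute at most $He^{-2\Lambda+o(L)}=o(1)$. So, for some state $z_t$, the term of anchor $t$ agrees with $W_tz_t\chi$ at $y=-1,0,1$ up to $O(Z^5)$. Moreover, $z_t=0$ for $t\le m$. Evaluation at these three points is invertible on the span of $\psi,\psi',y\psi'$: the value at $0$ gives the first coefficient, and the odd and even parts at $\pm1$ give the others. The coefficients of the chain are therefore within $O(Z^5)$ of the intended ones. Since $e^\Lambda\ge Z^{10}$,
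\[
G(\xi_t)=W_{t-1}z_{t-1}+W_tz_t+o(1).
\]

\emph{The stored states form a run.} By (a), for each $t$ there is an allowed triple $(z,\tilde z,k)$ with
\[
|F(\xi_t)-k-J_t|\le11,\qquad\text{where }J_t=W_{t-1}(z-z_{t-1})+W_t(\tilde z-z_t).
\]
The number $J_t$ is a multiple of $Z$, and it vanishes only if $(z,\tilde z)=(z_{t-1},z_t)$. We show by induction that $J_t=0$, which also gives $|F(\xi_t)|\le V+11$. For $t\le m$, all four states are $0$. For $t>m$, Lemma~\ref{lem:basic}(ii) bounds the $m$th finite difference of $F$ on $\xi_{t-m},\ldots,\xi_t$ by $2^me^{-L}\le1$. Hence $|F(\xi_t)|\le2^m(V+11)+1$. This forces $|J_t|<Z$, so $J_t=0$.

Thus the states $z_t$ form a surviving run of $\Prog_{s+1}$ on $F$, with noise $s+13\le m-(s+1)$. A last application of Theorem~\ref{thm:rigid}(ii) bounds the coefficients of $F$ by $C(V+11)\le e^{17L}$. By $(\mathrm N_{s+1})$, the string is in the language. This completes the proof of Theorem~\ref{thm:field}.\qed

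\end{document}
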